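# Message passing on random irregular grids runs every local regular-grid PDE solver with constant overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based solvers for time-dependent PDEs are used on sparse graphs of scattered sensors. A random graph of this kind has holes and bottlenecks of unbounded size. We prove that they cost only a constant factor. In every dimension $d\ge2$, any local solver on a regular grid of $N$ cells, classical or learned, can be run exactly and for all time by a message-passing processor on $N$ random sensors. The latent dimension, the processor weights and the number of rounds per time step are all independent of $N$. The geometry enters only through the encoder. This holds for every radius graph above the percolation threshold, for $k$-nearest-neighbor graphs with a fixed large $k$, and for supercritical faulty arrays. From point values of a $C^s$ initial state, the solver can be started with error $O(N^{-s/d})$. The simulation theorem fails below the threshold. On radius graphs it also fails if each cell is computed at only one node, so redundancy in the latent state is essential.

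## 1 Introduction

Many physical systems are described by time-dependent partial differential equations (PDEs), and neural networks are increasingly used to advance their solutions. On a regular grid, a finite difference scheme or a convolutional network applies one local rule to every cell. Measurements, however, often come from scattered sensors. Graph neural networks (GNNs) handle such data by passing messages between nearby sensors (Pfaff et al., 2021; Brandstetter et al., 2022).

Cho, Lee and Hwang (2024) combined this approach with DeepONet (Lu et al., 2021). Their GraphDeepONet advances a latent state on a nearest-neighbor graph and decodes it in a global basis. They aim at accuracy that survives both irregular grids and long rollouts, and argue that a latent state serves this aim better than nodal values do. Their universality theorem concerns uniformly random sensors. Its proof uses a complete graph and a fixed number of time steps, and lets the network grow with the number $N$ of sensors.

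This leaves a basic question open. **Can a processor of fixed size on a sparse random graph do everything that a local solver does on a regular grid, at the same resolution and speed?**

The obstacle is that the graph has arbitrarily large defects. Neighboring cells of a solver exchange data at every step, so a single pair separated by a long detour eventually slows the whole computation. One can coarsen the grid until no defect is visible, but this loses a power of $\log N$ in resolution or in latent dimension.

We show that the answer is nevertheless yes. Our contributions are as follows.

- We prove exact simulation of every local solver, with constant width and constant slowdown, in all dimensions $d\ge2$. One processor serves all resolutions and all time horizons.
- We show that the same kind of processor initializes itself from point values at the optimal rate, without a logarithmic loss. Error estimates for stable schemes therefore transfer to random grids.
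- We prove that, for radius graphs, the percolation threshold is sharp and duplication of cells is necessary.

## 2 Related work

Loukas (2020) studied the depth and width of GNNs through distributed computing. Recent architectures address irregular grids by changing the neighborhoods or the discrete calculus (Rowbottom et al., 2026; Shaffer et al., 2026). Continuum limits on random graphs usually require degrees that grow with $N$ (Calder and García Trillos, 2022). Armstrong and Venkatraman (2023) reach the percolation regime for the graph Laplacian. Krieg and Sonnleitner (2024) showed that random points can recover smooth functions at the optimal rate when communication is unrestricted.

The closest results concern processor arrays with random faults. Kaklamanis et al. (1990) showed that embedding a planar array in a faulty one incurs unbounded slowdown. Grimmett and Holroyd (2012) excluded Lipschitz injections of $\mathbb Z^d$ into its percolation clusters. Redundant computation can avoid such obstructions (Koch et al., 1997). Using overlapping pieces at many scales, Cole, Maggs and Sitaraman (1993, 1997) obtained constant slowdown for two-dimensional arrays with worst-case faults. Their 1993 paper also reports constant slowdown for two-dimensional arrays with a fixed fault probability. We know of no such result for $d\ge3$.

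We borrow their idea of overlapping pieces. We also use retiming (Leiserson and Saxe, 1991), the decomposition of sparse noise into islands (Gács, 2001; Durand et al., 2012), and standard percolation renormalization. The new ingredient is Proposition B.4. It gives a time-independent wiring, in every dimension $d\ge2$, in which repairs at different scales accumulate neither memory nor delay.

## 3 Latent message passing for time-dependent PDEs

### 3.1 Problem statement

Let $d\ge2$, and let the sensors $x_i$ form a Poisson process of intensity $N$ on the unit torus $\mathbb T^d$. Put $m=\lceil N^{1/d}\rceil$. We call the following graphs $G$ **admissible**.

1. The radius graph, which joins sensors within Euclidean distance $\rho N^{-1/d}$. Here $\rho$ is fixed and exceeds the critical radius $\rho_c(d)$ of continuum percolation.
2. The $k$-nearest-neighbor graph, with fixed $k\ge k_0(d)$. The constant $k_0(d)$ comes from the proof, which uses only mutual edges.
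3. The faulty array. Here the sensors are instead the sites of $m^{-1}\mathbb Z_m^d$, kept independently with a fixed probability above the site percolation threshold, with lattice edges.

All three have bounded mean degree. Constants $C$ may depend on $d$ and on the graph parameter, but never on $N$.

One **round** of a message-passing processor is

$$h_i\leftarrow\psi\Big(h_i,\sum_{j\sim i}\phi(h_j)\Big).\tag{1}$$

This is a special case of the GraphDeepONet update, with the same $\phi,\psi$ in every round.

### 3.2 Local solvers on regular grids

Let $\mathcal D=\{0,\pm e_1,\dots,\pm e_d\}$. A **local solver** is an iteration

$$U^{t+1}(v)=F\big((U^t(v+e))_{e\in\mathcal D}\big),\qquad v\in\mathbb Z_m^d,\quad U^t(v)\in\mathbb R^D.\tag{2}$$

We assume nothing about the map $F$. Coefficients, counters and the mesh size can be part of the state. A wider stencil can be collected over a fixed number of steps. Thus (2) covers explicit finite difference and finite volume schemes, as well as convolutional networks of fixed depth and stride one.

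### 3.3 Proposed model: a processor with a layout

We allow several copies of a cell, and we allow copies to run behind one another.

**Definition 3.1.** A **layout** in $G$ with **slowdown** $\kappa\in\mathbb N$ consists of a finite set $\mathcal C$ of copies and a surjection $\pi:\mathcal C\to\mathbb Z_m^d$, together with the following data.

- Each copy $c$ has a node $\iota(c)$ and an integer **lag** $\lambda(c)\ge0$.
- For each $e\in\mathcal D$, it has a **source** $c_e\in\mathcal C$ with $\pi(c_e)=\pi(c)+e$.
- For each $e\in\mathcal D$, it has a **wire**. This is a walk in $G$, with pauses allowed, from $\iota(c_e)$ to $\iota(c)$, whose number of steps is exactly
$$\Delta(c,e)=\kappa+\lambda(c)-\lambda(c_e)\ge1.\tag{3}$$

The **load** is the largest total number of visits of wires to one node, counting pauses and endpoints.

A layout of bounded load gives a network as follows.

**Encoder.** Each copy $c$ gets a main register at $\iota(c)$, initialized to $U^0(\pi(c))$, and a countdown timer. Each interior position of a wire gets a relay register. We color the nodes in use so that the used neighbors of any used node have distinct colors. For the layouts we construct, boundedly many colors suffice. A node stores its color and, for each register, the addresses that the register reads. These labels belong to a fixed finite set.

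**Processor.** The message $\phi(h_j)$ places the registers of $j$ in the slot of its color. Unused nodes send zero. The sum in (1) therefore shows a used node the registers of all its used neighbors. The map $\psi$ moves data one position along each wire. From round $\kappa+\lambda(c)$ on, it also sets the main register of $c$ to $F$ of the arriving values. Before that round, the register is left unchanged.

Both maps are built from $F$, affine maps, ReLU and multiplication by binary gates. For $|x|\le B$ and $g\in\{0,1\}$, we have $gx=(x-B+Bg)_+-(-x-B+Bg)_+$. So $\phi,\psi$ can be taken to be ReLU networks whenever $F$ is one and the states stay in a fixed bounded set.

**Decoder.** Add to the solver a register that saves $U^t$ every $K$ steps, where $\kappa K>\lambda_{\max}:=\max_c\lambda(c)$. By (4) below, all copies hold the saved frame $U^{jK}$ at round $\kappa jK+\lambda_{\max}$. Mark one copy of each cell and store its cell index. Attention pooling with constant gates can then form any prescribed linear functionals of the frame, such as its coefficients in a trunk basis.

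### 3.4 Recursive time prediction in latent space

At round $r$, the main register of $c$ holds

$$U^{t}(\pi(c)),\qquad t=\max\{0,\lfloor(r-\lambda(c))/\kappa\rfloor\}.\tag{4}$$

This is clear for $r<\kappa+\lambda(c)$. For larger $r$, the value arriving from $c_e$ is the one held there at round $r-\Delta(c,e)\ge\lambda(c_e)$. By (3) and induction on $r$, that value is $U^{t-1}(\pi(c)+e)$, and (4) follows.

The recursion thus adds no error at any time. The difficulty is to find a layout in which both slowdown and load are bounded.

### 3.5 Theoretical analysis

Write $\Lambda_N=\exp(C(\log\log N)^2)=N^{o(1)}$.

**Theorem 3.2 (Simulation with constant overhead).** *Let $G$ be admissible and $N$ large. With probability at least $1-N^{-3}$, $G$ has a layout with slowdown $\kappa\le C$, load at most $C$, and lags at most $\Lambda_N$.*

*Moreover, for every local solver $F$ there is one processor $(\phi,\psi)$, of latent dimension at most $C(D+1)$, that is independent of $N$ and of the sensors and has the following property. On this event, for all $U^0$ and all $t\ge0$, every copy $c$ holds $U^t(\pi(c))$ at round $\kappa t+\lambda(c)$.*

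The theorem also holds for exactly $N$ independent uniform sensors. It assumes that the copies are given their initial values. The next theorem supplies these values from measurements.

**Theorem 3.3 (Initialization from point values).** *Fix an integer $s\ge1$ and a local solver $F$. There is one processor, independent of $N$ and of the sensors, with the following property on the event of Theorem 3.2. For suitable $W_i,b_i$ depending only on the grid, and every $u_0\in C^s(\mathbb T^d;\mathbb R^D)$, encode*
$$h_i=W_i\,u_0(x_i)+b_i .$$
*After a start-up of $N^{o(1)}$ rounds, the processor runs (2) as in Theorem 3.2, from an array $U^0$ satisfying*
$$|U^0(v)-u_0(v/m)|\le Z_v\,N^{-s/d}\,\|u_0\|_{C^s}.$$
*The factors $Z_v$ depend only on the grid. Setting them to zero off the event, we have $\sup_{N,v}\mathbb E Z_v^p<\infty$ for every $p<\infty$.*

Both percolation and duplication are needed.

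**Theorem 3.4 (Failure without percolation or without duplication).** *Consider the radius graph with fixed $\rho$. The following hold with probability tending to one.*

1. *If $\rho<\rho_c$, there is $c_0>0$ such that every layout has load greater than $c_0N/\log N$. In fact, no processor of any width or speed can compute the iterates of $U^{t+1}(v)=\sum_{e\in\mathcal D}U^t(v+e)$ if each node is given at most $c_0N/\log N$ initial values.*
2. *For any $\rho$ and any fixed $C$, no layout with one copy of each cell has both slowdown and load at most $C$.*

The proofs are in Appendix B. The idea behind Theorem 3.2 is to cut the regular grid at each defect and pull the two sides apart. Each side keeps a duplicate of a strip of the other. The edge of a strip runs late, so it can wait for a long wire from the other side. Smaller defects then occur inside these repairs, to unbounded depth. Three operations keep their costs from adding up: we slide old wire ends away, flatten the old lags, and push old wires aside. Each causes a distortion that is summable over the scales.

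## 4 Examples

Let $\|\cdot\|$ be the root mean square over the cells, and put $Z=\|(Z_v)\|$. Then $\mathbb EZ^2\le C$.

**Stable linear schemes.** Suppose that the iterates of (2) have operator norm at most $A$. Let $\varepsilon_t$ be the error of the scheme at step $t$ when it is started from exact samples. By Theorem 3.3, its error on the random graph is at most
$$\varepsilon_t+AZN^{-s/d}\|u_0\|_{C^s}.$$
The extra term does not grow with $t$.

**Transport.** Cho et al. (2024) use $\partial_tu+\partial_1u=0$ to show a failure of nodal autoregression. For this equation, the rule $U^{t+1}(v)=U^t(v-e_1)$ is exact with time step $1/m$. One fixed processor therefore has error at most $ZN^{-s/d}\|u_0\|_{C^s}$ at every step, using $O(N^{1/d})$ rounds per unit time. The rate $N^{-s/d}$ is the best possible even for recovering $u_0$ from $N$ point values.

**Learned solvers.** A convolutional solver of the form (2), trained on a regular grid, runs on the random graph without retraining. Given the same initial array, it produces the same trajectory, even if its dynamics are chaotic.

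## 5 Conclusion and discussion

Above the percolation threshold, a sparse random graph supports every local regular-grid computation at constant cost. The latent state makes this possible by holding duplicate cells at staggered times.

The result concerns what a processor can represent. It does not show that training finds these weights. The labels and timers are computed from the grid in advance, much as a mesh would be. The constants are large, and we do not claim that $k_0(2)\le8$, the value used in the GraphDeepONet experiments. The critical case $\rho=\rho_c$ is not treated.

## References

- S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. Preprint, 2023.
- J. Brandstetter, D. Worrall and M. Welling. Message passing neural PDE solvers. ICLR, 2022.
- J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 2022.
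- S. W. Cho, J. Y. Lee and H. J. Hwang. Learning time-dependent PDE via graph neural networks and deep operator network for robust accuracy on irregular grids. arXiv:2402.08187, 2024.
- R. Cole, B. Maggs and R. Sitaraman. Multi-scale self-simulation: a technique for reconfiguring arrays with faults. STOC, 1993.
- R. Cole, B. Maggs and R. Sitaraman. Reconfiguring arrays with faults, Part I: worst-case faults. *SIAM J. Comput.*, 1997.
- B. Durand, A. Romashchenko and A. Shen. Fixed-point tile sets and their applications. *J. Comput. Syst. Sci.*, 2012.
- P. Gács. Reliable cellular automata with self-organization. *J. Stat. Phys.*, 2001.
- G. Grimmett and A. Holroyd. Lattice embeddings in percolation. *Ann. Probab.*, 2012.
- C. Kaklamanis et al. Asymptotically tight bounds for computing with faulty arrays of processors. FOCS, 1990.
- R. Koch et al. Work-preserving emulations of fixed-connection networks. *J. ACM*, 1997.
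- D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.
- C. Leiserson and J. Saxe. Retiming synchronous circuitry. *Algorithmica*, 1991.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- L. Lu et al. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.*, 2021.
- M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.
- M. Penrose and A. Pisztora. Large deviations for discrete and continuous percolation. *Adv. Appl. Probab.*, 1996.
- T. Pfaff et al. Learning mesh-based simulation with graph networks. ICLR, 2021.
- J. Rowbottom et al. GRIFDIR: graph resolution-invariant diffusion models over irregular domains. arXiv:2605.03497, 2026.
- B. Shaffer et al. A meshfree exterior calculus for generalizable and data-efficient learning of physics from point clouds. arXiv:2605.08436, 2026.

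## A Notations

Below, distances and lengths are taken in the maximum norm. The set $B(a,r)$ is the closed cube of radius $r$ about $a$. A **row** is a line parallel to $e_1$ whose other coordinates are integers.

| Notation | Meaning |
|---|---|
| $\mathbb Z_n^d$ | coarse lattice of boxes of sensors |
| $E$ | set of defective boxes |
| $A_i$ | centers of the islands of level $i$ |
| $\delta_i=2^{-i}/(1000d)$ | distortion allowed at level $i\ge1$ |
| $r_1=100,\ r_{i+1}=10R_i$ | island radius |
| $L_i=20r_i/\delta_i$ | radius of a repair |
| $M_i=10L_i/\delta_i$ | radius cleared of older wire ends |
| $R_i=1000M_i/\delta_i$ | isolation radius |
| $[x]_a=\max(-a,\min(x,a))$ | truncation to $[-a,a]$ |

Note that $\log R_i=O(i^2)$, that $R_{i+1}/R_i\to\infty$, and that $\sum_{l\le i}R_l\le2R_i$.

## B Details on the simulation theorem

We use the following local uniqueness theorem.

**Theorem B.1 (Penrose and Pisztora, 1996).** *Let $d\ge2$. Consider supercritical site percolation on $\mathbb Z^d$, or a supercritical radius graph on a unit-intensity Poisson process. Fix $\alpha\in(0,1)$. As $b\to\infty$, with probability tending to one, the subgraph induced in a cube of side $b$ has exactly one component of spatial diameter at least $\alpha b$.*

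For a constant $b$, put $n=\lfloor N^{1/d}/b\rfloor$ and $Q_z=(z+[0,1)^d)/n$. Let $tQ_z$ denote the concentric cube that is $t$ times as wide.

**Lemma B.2.** *Let $\varepsilon>0$, and in the nearest-neighbor case let $k\ge k_0(d,\varepsilon)$. For a suitable $b$ there is a random set $E\subset\mathbb Z_n^d$ with the following properties.*

1. *$\mathbb P(S\subset E)\le\varepsilon^{|S|}$ for every set $S$.*
2. *Each $z\notin E$ has a distinguished sensor in $Q_z$, called its hub, and $5Q_z$ contains at most $C$ sensors.*
3. *The hubs of adjacent sites $z,z'\notin E$ are joined by a path of $G$ inside $5Q_z$.*

*Proof.* For radius graphs and arrays, call a component large if its diameter is at least $1/(2n)$. Call $z$ good if $Q_z$ has a large component, $3Q_z$ has only one, and $5Q_z$ contains at most twice its expected number of sensors. For arrays, round the first cube down and the second up to lattice cubes. Choose the hub in a large component of $Q_z$. If $z,z'$ are adjacent and good, both hubs lie in the unique large component of $3Q_z$. By Theorem B.1, $z$ is good with probability close to one when $b$ is large.

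For nearest-neighbor graphs, call $z$ good if $Q_z$ contains a sensor and $(5d)Q_z$ contains at most $k$. Any sensor of $Q_z$ can be its hub, and hubs of adjacent good sites are mutual neighbors. The probability of being good is close to one if first $b$ and then $k$ is chosen large.

Let $E$ be the set of sites that are not good. Goodness has a range of dependence determined by $d$. Every $S$ therefore contains a fixed fraction of sites whose goodness events are independent, which gives property 1. ∎

The next lemma is the island argument of Gács and of Durand et al. From now on, fix
$$K_0=\prod_{l\ge1}(2R_l+1)^{d2^{-l}}<\infty,\qquad \varepsilon=\frac1{\mathrm eK_0}.$$

**Lemma B.3.** *There are sets $E=E_1\supset E_2\supset\cdots$ and $A_i\subset E_i$ such that:*

1. *the points of $A_i$ are at distance more than $R_i$ from each other and from $E_{i+1}$;*
2. *every point of $E_i\setminus E_{i+1}$ is within $r_i$ of $A_i$;*
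3. *$\mathbb P(z\in E_i)\le\exp(-2^{i-1})$ for every $z$.*

*Proof.* Call $z\in E_i$ isolated if no $z'\in E_i$ satisfies $r_i<|z-z'|\le R_i$. Let $A_i$ be a maximal set of isolated points at mutual distances greater than $r_i$. Obtain $E_{i+1}$ by removing from $E_i$ the cubes $B(a,r_i)$, $a\in A_i$. Properties 1 and 2 follow.

By maximality, no point $z\in E_{i+1}$ is isolated in $E_i$. Give it two children in $E_i$: itself, and a point $z'$ with $r_i<|z-z'|\le R_i$. Iterating gives a binary tree with $2^i$ leaves in $E$. The leaves are distinct, because those below a point of $E_l$ are within $\sum_{j<l}R_j\le r_l/5$ of it. There are at most
$$\prod_{l\le i}(2R_l+1)^{d2^{i-l}}\le K_0^{2^i}$$
such trees with a given root. Hence $\mathbb P(z\in E_{i+1})\le(K_0\varepsilon)^{2^i}$. ∎

The main step is deterministic. It constructs a layout with curves in $(\mathbb R/n\mathbb Z)^d$ in place of wires.

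**Proposition B.4.** *Suppose that $E_{J+1}=\emptyset$ and $n\ge10R_J$. There is a finite set of copies with a surjection $\pi$ onto $\mathbb Z_n^d$, positions $y(c)$, and real lags $\theta(c)$ with $|\theta(c)|\le2R_J$. For each $c$ and each $e\in\mathcal D\setminus\{0\}$, there are a source $c_e$ with $\pi(c_e)=\pi(c)+e$ and a curve from $y(c_e)$ to $y(c)$. With $\ell=|y(c)-y(c_e)|$, they satisfy:*

- **(P1)** *the curve has length at most $\ell+1$ and stays at distance at least $50$ from $E$;*
- **(P2)** *every unit cube meets at most $C$ curves;*
- **(P3)** *$\ell/3-C\le\theta(c)-\theta(c_e)\le\ell+C$;*
- **(P4)** *if $\operatorname{dist}(z,A_i)>R_i/20$ for all $i$, then $z$ has exactly one copy, and its position is $z$.*

*Proof.* Start with one copy of each site, at that site, with lag zero. We treat the levels in the order $J,J-1,\dots,1$, and draw the curves at the end. Copies will move only along rows.

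A pair $(c,e)$ is a **link**, with target $c$ and source $c_e$. A link is either **short** or **long**, and all links are short at the start. Each long link belongs to the center at which it was created. Its two ends are called **terminals** of that center.

We maintain four invariants.

- **(I1)** Every short link satisfies $|y(c_e)-y(c)-e|\le0.01$.
- **(I2)** Distinct copies on one row are at least $0.99$ apart.
- **(I3)** Every short link satisfies $|\theta(c)-\theta(c_e)|\le2$.
- **(I4)** After its creation, a terminal is never split and its lag never changes. It moves only in Step 1.

Consider level $i$, and drop the index from $\delta,r,L,M,R$. Perform the following three steps at every $a\in A_i$. They act within the disjoint cubes $B(a,R/20)$.

**Step 1: slide the old terminals away.** One of the five cubes
$$B(a+se_1,M),\qquad s\in\{0,10M,20M,30M,40M\},$$
contains no terminal. We verify this below, using only the levels already treated. For this $s$, move every copy by the map
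$$x\mapsto x-\min\big\{s,\,(s-\delta(|x-a|-41M))_+\big\}\,e_1 .$$
The displacement is $\delta$-Lipschitz and vanishes outside $B(a,R/20)$. The map is a homeomorphism that takes the chosen cube onto $B(a,M)$. So $B(a,M)$ now contains no terminal.

**Step 2: flatten the old lags.** We first show that any two copies $c,\tilde c$ in $B(a,2L)$ are joined by at most $5dL$ short links. Starting from $c$, follow sources in the transverse directions to reach the row of $\tilde c$. Then follow sources along that row toward $\tilde c$. By (I1), at most $5dL$ steps bring us within $0.51$ of $y(\tilde c)$. The walk stays in $B(a,M)$, so all its links are indeed short. By (I2), it ends at $\tilde c$.

If $B(a,2L)$ contains no copy, skip this step. Otherwise let $\theta_0$ be the lag of one of them. By (I3), all lags there are within $10dL$ of $\theta_0$. Choose a $(2/M)$-Lipschitz function $\chi$, with values in $[0,1]$, that equals $1$ on $B(a,2L)$ and $0$ outside $B(a,M)$. Replace $\theta(c)$ by
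$$\theta(c)-\chi(y(c))\,[\theta(c)-\theta_0]_{10dL}.$$
All copies in $B(a,2L)$ now have lag $\theta_0$.

For a fixed value of $\chi$, this expression is $1$-Lipschitz in $\theta(c)$. The absolute lag difference across a short link therefore grows by at most $10dL\cdot2.02/M\le3d\delta$.

**Step 3: split.** In coordinates centered at $a$, put
$$w(x)=\delta(L-|x|)_+,\qquad o(x)=\tfrac12(w(x)-2)_+,$$
$$g_\pm(x)=x\pm w(x)e_1,\qquad \beta_\pm(x)=\mp[x_1]_{w(x)} .$$
Thus $w(0)=20r$. The functions $\beta_\pm$ are $1$-Lipschitz and vanish where $w=0$.

Leave a copy at $x$ unchanged if $w(x)=0$. Otherwise replace it by the following descendants, of which there are one or two:

- a plus copy at $g_+(x)$ with lag $\theta_0+\beta_+(x)$, if $x_1\ge-o(x)$;
- a minus copy at $g_-(x)$ with lag $\theta_0+\beta_-(x)$, if $x_1<o(x)$.

Descendants keep the value of $\pi$. An unchanged copy counts as its own descendant, of both signs.

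Old long links are unaffected, since their ends lie outside $B(a,M)$. For an old short link, each descendant of its target needs a source. If the old source has a descendant sharing a sign with it, choose that descendant and call the link short. Otherwise choose the only descendant of the old source, and make the link a long link of $a$.

**The invariants are preserved.** Invariant (I4) holds because Steps 2 and 3 act inside $B(a,M)$.

In each of Steps 1 and 3, both ends of a short link are moved by one map with $\delta$-Lipschitz displacement. Since $2.02\sum_l\delta_l<0.01$, (I1) holds.

If Step 3 affects an end of a short link, then both ends had lag $\theta_0$, and the same function $\beta_\pm$ is added at both. Their new lags differ by at most $1.01$. So all short lag differences remain below $1.01+3d\sum_l\delta_l<2$, which is (I3).

For (I2), Step 1 multiplies distances on a row by at least $1-\delta$. So does Step 3 for descendants that share a sign. Consider instead a plus copy from $x$ and a minus copy from $\tilde x$ on the same row. Their first coordinates differ by
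$$x_1-\tilde x_1+w(x)+w(\tilde x).$$
If $x_1>\tilde x_1$, this is at least the old distance. Otherwise $-o(x)\le x_1\le\tilde x_1<o(\tilde x)$, so $w>2$ at one of the two points. The difference is then at least $(w-o)(x)+(w-o)(\tilde x)\ge2$. Since $\prod_l(1-\delta_l)^2>0.99$, (I2) holds.

**Geometry of the new long links.** Suppose that a long link has a plus target from $x$ and a minus source from $\hat x$. Then $x_1\ge-o(x)$, $\hat x_1<-o(\hat x)$ and $|x-\hat x|\le1.01$. Hence
$$|x_1+o(x)|\le2,\qquad|\hat x_1+o(\hat x)|\le2.\tag{5}$$
Since $o=w/2+O(1)$ and $o\le w$, the lag of the target exceeds that of the source by $w(x)+O(1)$. Their distance is $2w(x)+O(1)$. Later slides multiply this distance by a total factor between $0.99$ and $1.01$, and the two lags never change. The case of a minus target is symmetric. This proves (P3) for long links. For short links, (P3) follows from (I1) and (I3).

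Divide the terminals of $a$ into four classes, according to their sign and to whether they are targets or sources. Within a class, all points satisfy the same condition, either (5) or its mirror image. They are then moved by the same sequence of maps. So at all later stages, any two positions $y,\tilde y$ in one class satisfy
$$|y_1-\tilde y_1|\le4+0.01|y-\tilde y|.\tag{6}$$

Level $l$ moves a copy by at most $40M_l+20r_l\le R_l/2$. All levels below $i$ together therefore move it by at most $r_i/10$. It follows that, at all later stages:

- **(G1)** the terminals of $a$ lie in $B(a,L+r/10)$;
- **(G2)** terminals of higher levels lie outside $B(a,M-r/10)$;
- **(G3)** no copy lies in $B(a,8r)$.

For (G1), note that $g_\pm$ map $B(a,L)$ onto itself. For (G3), a copy in $B(a,9r)$ just after Step 3 would come from a point with $|x|\le29r$, where $w\ge19r$. But its first coordinate would then have modulus at least $w-o\ge w/2>9r$.

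**Step 1 is possible.** By (G1), (G2) and Lemma B.3, terminals of distinct centers above level $i$ are more than $r_{i+1}>82M_i$ apart. So the terminals in $B(a,41M_i)$ belong to a single center. By (6), the first coordinates of one class vary by at most $M_i$ in that cube. Each of the four classes therefore meets at most one of the five candidate cubes, and one cube is free.

This completes the induction. Level $i$ changes a lag by at most $R_i$, so $|\theta|\le2R_J$. Property (P4) holds because no step acts on such a site.

**Drawing the curves.** Draw short links as segments. They satisfy (P1) by (G3), and (P2) by (I1) and (I2).

For the long links of $a\in A_j$, we bend the rows in the direction $e_2$. This is where the construction needs $d\ge2$. Lift to $\mathbb R^d$, center the coordinates at $a$, and write $x=(x_1,x_2,x'')$. For fixed integer $x''$, replace the row $x_2=q$ by a graph $x_2=f_q(x_1)$. Begin with
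$$f_q(x_1)=q+\operatorname{sgn}(q)\big(3r_j-\tfrac12|(x_1,q,x'')|\big)_+,\qquad\operatorname{sgn}(0)=1.$$
These graphs are $\frac12$-Lipschitz and satisfy $f_{q+1}-f_q\ge\frac12$. They stay at distance at least $2r_j$ from $a$.

Next, for $i=j-1,\dots,1$, add to $f_q(x_1)$ the quantity
$$\sum_{u\in A_i}\sigma_{q,u}\big(7L_i-\delta_i|(x_1,f_q(x_1),x'')-u|\big)_+ .$$
Here $\sigma_{q,u}=1$ if $f_q(u_1)\ge u_2$, and $\sigma_{q,u}=-1$ otherwise. The term of $u$ acts only inside $B(u,0.7M_i)$.

The Lipschitz constant grows by at most $\delta_i$ in this step. The gap $f_{q+1}-f_q$ is multiplied by at least $1-\delta_i$. Indeed, a gap larger than $R_i/2$ changes by at most $14L_i$. A smaller gap is affected by only one center. Equal signs then change it by at most a fraction $\delta_i$, and opposite signs increase it because $\sigma_{q,u}$ is nondecreasing in $q$. Thus the graphs remain $1$-Lipschitz, with gaps at least $1/3$.

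After step $i$, the graphs avoid $B(u,3L_i)$ for each $u\in A_i$. To see this, suppose that a new point lies in this cube and that $\sigma_{q,u}=1$, the other sign being symmetric. By the Lipschitz bound, its old height above $u_2$ was at least $-3L_i$. It was also at most $3L_i$. The point was therefore raised by more than $6L_i$, a contradiction. The later steps move it by at most $r_i/10$ in total. So the final graphs avoid $B(u,2L_i)$ for every center $u$ of a level $i<j$. They also stay at distance at least $1.9r_j$ from $a$.

By (G2) and (G3), a row point within distance $1$ of a terminal of $a$ is never moved. We can therefore draw a long link as follows. From its source, take one transverse unit step, if needed, to the row of its target. Then follow the bent row to the target.

This curve has length at most $\ell+1$ and lies in $B(a,1.1L_j)$. It stays clear of the island at $a$ and of all lower islands by the preceding paragraphs. It stays clear of the other defects by Lemma B.3. This proves (P1).

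Curves of higher centers avoid $B(a,2L_j)$, and curves of other centers of level $j$ are far away. So a unit cube meets long links of at most one center. It meets boundedly many bent rows of that center. By (5) and (I2), each row contains the targets of boundedly many of its long links. This count also bounds the transverse unit steps meeting the cube, and proves (P2). ∎

### B.1 Proof of Theorem 3.2

Take $J=\lceil\log_2(5\log N)\rceil$. By Lemma B.3,
$$\mathbb P(E_{J+1}\neq\emptyset)\le n^dN^{-5}\le N^{-4}.$$
Conditioning on exactly $N$ sensors multiplies this bound by $O(\sqrt N)$, which covers that case too. Since $R_J\le\Lambda_N$, we have $n\ge10R_J$ for large $N$. So Proposition B.4 applies when $E_{J+1}=\emptyset$.

Place each copy at the hub of a lattice site nearest to its position. Approximate each curve by a self-avoiding lattice path, within distance $3$ of it and with $O(\ell+1)$ steps. By (P1), these paths avoid $E$. By (P2), each site is used boundedly often.

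Replace each lattice step by a path between hubs from Lemma B.2. The resulting walks in $G$ visit each node boundedly often in total. Each has at least $\ell-1$ and at most $C_1(\ell+1)$ steps, for a constant $C_1\ge1$.

Set $\lambda(c)=\lfloor3C_1(\theta(c)+2R_J)\rfloor$. By (P3), a sufficiently large constant $\kappa$ gives
$$C_1(\ell+1)\le\kappa+\lambda(c)-\lambda(c_e)\le C(\ell+1).$$
Insert pauses evenly along each walk until (3) holds. Each position receives boundedly many pauses, so the load stays bounded. For $e=0$, take $c_0=c$ and a wire of $\kappa$ pauses. This is a layout of $\mathbb Z_n^d$.

To pass to $\mathbb Z_m^d$, put the cell $v$ in block $z$ when $v/m\in Q_z$. Blocks have bounded size. Replace $c$ by the copies $(c,v)$, with $v$ in the block $\pi(c)$, keeping the node and the lag. If $v+e$ is in the same block, use the source $(c,v+e)$ and $\kappa$ pauses. Otherwise use $(c_e,v+e)$ and the old wire. The load grows by a bounded factor.

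Finally, each used node has boundedly many used neighbors. For radius graphs this follows from Lemma B.2(2), and the other two graphs have bounded degree. A greedy coloring therefore supplies the colors required in Section 3.3. That section and (4) complete the proof. ∎

### B.2 Proof of Theorem 3.3

Call a site **untouched** if it satisfies the condition in (P4). Each cell in the block of such a site has one copy, located at the hub of that site. The encoder can therefore write the hub's measurement into such a cell. We find enough untouched sites to interpolate, and let the simulated solver distribute the interpolants. Constants may now depend on $s$.

*Finding untouched sites.* For every site $z$ and every $j\ge1$, there is a site $z'$ with
$$|z-z'|\le R_j,\qquad\operatorname{dist}(z',A_i)\ge R_i/5\quad\text{for all }i\le j.\tag{7}$$
To find it, go through $i=j,\dots,1$. If the current site is within $R_i/4$ of a center of level $i$, move it by at most $R_i/2$ to distance exactly $R_i/4$ from that center. It is then at least that far from all of $A_i$. The subsequent moves total at most $R_i/100$, which proves (7).

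Choose $\eta=\eta(s,d)\in(0,\frac14)$ so small that every $\eta$-perturbation of $\{0,\dots,s-1\}^d$ is unisolvent for polynomials of degree less than $s$ in each variable, with uniformly bounded Lagrange coefficients. Since $R_{i+1}/R_i\to\infty$, we can fix $j_0$ such that $H=\lceil2R_{j_0}/\eta\rceil$ satisfies $sH\le R_{j_0+1}/100$. Call $z$ **usable** if each point $z+H\alpha$, with $\alpha\in\{0,\dots,s-1\}^d$, is within $R_{j_0}$ of an untouched site.

Let $j(z)$ be the largest $i$ with $\operatorname{dist}(z,A_i)\le R_i$, or $1$ if there is none. Apply (7) with $j=j(z)$. The resulting $z'$ is at distance at least $R_i/5$ from $A_i$ for every $i$. Now apply (7) with $j=j_0$ to each point $z'+H\alpha$. The sites obtained are untouched, since for $i>j_0$ the distance to $A_i$ has decreased by at most $R_i/50$. So $z'$ is usable.

Choose a maximal set of usable sites at mutual distances greater than $4sH$, and call them **roots**. Every $z$ is within $R_{j(z)}+4sH$ of a root. For $i\ge2$, Lemma B.3 gives
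$$\mathbb P(j(z)=i)\le(2R_i+1)^d\exp(-2^{i-1}).$$
Since $\log R_i=O(i^2)$, all moments of $R_{j(z)}$ are bounded uniformly in $N$ and $z$.

*Interpolating.* For each root, let $P$ interpolate $u_0$ at the hubs of its $s^d$ untouched sites. Compare $P$ with the Taylor polynomial of $u_0$ of degree $s-1$ at the root. At distance $t/n$ from the root, this gives
$$|P-u_0|\le C(1+t)^{ds}\,n^{-s}\|u_0\|_{C^s}.\tag{8}$$

*Distributing.* We prepend two phases to the solver. Each cell stores one polynomial in coordinates centered at that cell and scaled by $m$. Passing a polynomial to a neighbor is then a fixed linear map.

At each chosen hub, the encoder writes the measurement times its Lagrange polynomial into one cell of the hub's block. All other polynomials start at zero. The cubes of coarse radius $2sH$ about the roots are disjoint. In each of them, choose a spanning tree of the cells, rooted in the block of the root.

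In the first phase, the cells pass and add polynomials up these trees. After a bounded number of steps, each root cell holds its $P$. In the second phase, every other cell repeatedly copies the polynomial of a neighbor that is one step closer to a nearest root cell. After $CR_J$ steps, each cell evaluates its polynomial at its own position, calls the value $U^0(v)$, and switches to $F$.

The pointers and phase counters are part of the initial state and depend only on the grid. So the whole procedure is a local solver with a fixed rule and a fixed state dimension, and Theorem 3.2 applies to it. For $v$ in block $z$, (8) gives the claimed bound with $Z_v=CR_{j(z)}^{ds}$. ∎

### B.3 Proof of Theorem 3.4

*Part 1.* For $\rho<\rho_c$, all components have $O(\log N)$ nodes with probability tending to one (Penrose, 2003, Chapter 10). For the stated rule and $t\ge dm$, the value $U^t(v)$ depends on all $m^d$ initial values. Messages do not leave a component. A component that computes this value must therefore be given all the initial values, and one of its nodes must receive at least a constant times $N/\log N$ of them. Likewise, following sources in a layout reaches copies of all cells within one component, which gives the bound on the load.

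*Part 2.* We use a topological obstruction of the kind found by Kaklamanis et al. (1990) and Grimmett and Holroyd (2012). Let $\Omega_N$ be the event that every dyadic cube $Q$ of side at least $1/\log N$

- contains at most $2N|Q|$ sensors, and
- contains a sensor-free cube of side $(\log N)^{1/(2d)}N^{-1/d}$.

Each $Q$ contains $N^{1-o(1)}$ disjoint cubes of the latter size, and each is empty with probability $\exp(-\sqrt{\log N})$. Together with Poisson concentration, this gives $\mathbb P(\Omega_N)\to1$.

Suppose that, for infinitely many $N$, some configuration in $\Omega_N$ has a layout with one copy of each cell and with slowdown and load at most $C$. By (3), the two wires between adjacent cells have $2\kappa$ steps in total. Adjacent cells therefore sit at sensors within distance $2\kappa\rho N^{-1/d}$.

Extend $v/m\mapsto x_{\iota(v)}$ piecewise affinely to a map $f_N:\mathbb T^d\to\mathbb T^d$. These maps are uniformly Lipschitz, and every point of $f_N(\mathbb T^d)$ is within $O(N^{-1/d})$ of a sensor. A subsequence converges uniformly to a Lipschitz map $f$.

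The load bound and the sensor counts show that the image of Lebesgue measure under $f$ has bounded density. By the area formula, $f(\{\det Df=0\})$ is a null set. Hence $\det Df\ne0$ almost everywhere.

Take a point where $f$ is differentiable with invertible derivative. On a small ball about that point, $f$ has nonzero degree over some fixed open ball $V$. By uniform convergence, the same holds for $f_N$ when $N$ is large, after shrinking $V$. Thus $V\subset f_N(\mathbb T^d)$, and every point of $V$ is within $O(N^{-1/d})$ of a sensor. This contradicts the sensor-free cube that $\Omega_N$ provides inside $V$. ∎
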